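# Dominant Sets without the Nondegeneracy Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pavan and Pelillo proved that the dominant sets of an edge-weighted undirected graph correspond to the strict local maximizers of a quadratic form over the simplex, on the assumption that certain vertex weights do not vanish. We remove this assumption. We introduce *firm sets*, which are defined by the signs of the same vertex weights, and prove that in every such graph they correspond bijectively to the strict local maximizers. The signs also determine the supports of the nonstrict local maximizers. We then show that, for edge weights in $\{\theta,\theta+1,\theta+2,\ldots\}$ with $\theta>0$, dominant sets always account for all strict local maximizers if and only if $\theta$ is not an algebraic integer. When it is one, recognizing firm sets is coNP-complete. For integer $\theta$, the two weights $\theta$ and $\theta+1$ suffice for this hardness.

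**Index Terms**—Clustering, dominant sets, quadratic optimization, degeneracy, quantized similarities.

## 1 Introduction

Many clustering methods search for local optima of a continuous objective, and it is useful to know which groups of objects these optima represent. For an unweighted similarity graph and the Motzkin-Straus program [11], this is well understood. Strict local solutions correspond to strictly maximal cliques, and the other local solutions have been characterized as well [15], [9]. A diagonal perturbation removes the latter [5], and the first-order stationary points have also been studied [2].

For edge-weighted graphs, Pavan and Pelillo [14] assigned a weight $\mathrm w_S(i)$ to each vertex $i$ of each vertex set $S$, and used these weights to define *dominant sets*. Their main theorem says that every dominant set gives a strict local solution. In the other direction, the support $S$ of a strict local solution is dominant provided that $\mathrm w_{S\cup\{j\}}(j)\ne0$ for all $j\notin S$. We call a vertex $j$ that violates this proviso a *tie*. To our knowledge, the later versions of the correspondence, surveyed in [16], also exclude ties. Yet ties occur with very simple data. The triangle with edge weights 2, 1, 1 has a unique global solution and no dominant set at all.

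What is known in the presence of ties is mainly analytic. Local and strict local optimality are equivalent to copositivity conditions [4], [6], for which there are determinantal tests [8] and which are hard to check in general [12], [1]. These tests act on a matrix derived from the point under examination. They do not say whether optimality can be read from the signs of the vertex weights, as dominance can. Conditions that examine only the support and one outside vertex at a time give inclusions, not equivalences [10, Theorem 5.6].

We give an exact correspondence for all edge-weighted undirected graphs. Roughly, a candidate cluster is *firm* if no other candidate can be formed from its vertices and its ties. Firm sets are precisely the supports of the strict local solutions (Theorem 1), and a related sign condition describes all local solutions (Theorem 2).

We then determine when the original definition suffices for uniformly quantized similarities $\theta,\theta+1,\ldots$, where $\theta>0$. It suffices for all such graphs exactly when $\theta$ is not an algebraic integer. In every other case, firmness is coNP-complete (Theorem 3). For integer $\theta$ this holds even with two consecutive weights (Theorem 4), in contrast to the unweighted case. Hence, unless P = NP, no exact replacement for dominance can be tested in polynomial time.

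## 2 Definition of a Cluster in the Presence of Ties

Let $G$ be an undirected edge-weighted graph without loops on $V=\{1,\ldots,n\}$. Its matrix $A=(a_{ij})$ is symmetric, with $a_{ij}=0$ on the diagonal and on nonedges. Edge weights may be any nonzero reals, although all the graphs we construct have positive weights. We write $\mathbf e$ for an all-ones vector, $\mathbf e_i$ for a unit vector, and $\sigma(\mathbf x)$ for the support of $\mathbf x$. The program of interest is

$$\text{maximize } f(\mathbf x)=\mathbf x^\top A\mathbf x\quad\text{over}\quad \Delta=\{\mathbf x\ge\mathbf 0:\mathbf e^\top\mathbf x=1\}.\tag{1}$$

For nonempty $U\subseteq V$, let $\Delta_U=\{\mathbf x\in\Delta:\sigma(\mathbf x)\subseteq U\}$.

The vertex weights of [14] satisfy $\mathrm w_{\{i\}}(i)=1$ and, for $|S|>1$,

$$\mathrm w_S(i)=\sum_{j\in S\setminus\{i\}}(a_{ij}-a_{hj})\,\mathrm w_{S\setminus\{i\}}(j),\tag{2}$$

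where any $h\in S\setminus\{i\}$ may be used [14, (6)]. Put $\mathrm W(S)=\sum_{i\in S}\mathrm w_S(i)$. A nonempty set $S$ is *dominant* if $\mathrm W(T)>0$ for all nonempty $T\subseteq S$, $\mathrm w_S(i)>0$ for all $i\in S$, and $\mathrm w_{S\cup\{j\}}(j)<0$ for all $j\notin S$.

We use the determinant formulas of [14, Lemma 1], which are polynomial identities in the entries of $A$. They give

$$\mathrm W(S)=(-1)^{|S|}\det B_S,\qquad B_S=\begin{pmatrix}0&\mathbf e^\top\\ \mathbf e&A_S\end{pmatrix},$$

where $A_S$ is the principal submatrix on $S$. If $\mathrm W(S)\neq0$, let $\mathbf x^S$ have entries $\mathrm w_S(i)/\mathrm W(S)$ on $S$ and zero elsewhere. By the same lemma and Cramer's rule, $\mathbf x^S$ is the only vector $\mathbf x$ that vanishes outside $S$, has sum one, and makes $(A\mathbf x)_i$ constant on $S$. The constant is $f(\mathbf x^S)$, so (2) gives

$$\mathrm w_{S\cup\{j\}}(j)=\mathrm W(S)\big[(A\mathbf x^S)_j-f(\mathbf x^S)\big]\qquad(j\notin S).\tag{3}$$

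We first express internal cohesion through the vertex weights alone.

**Definition 1.** *A nonempty set is* coherent *if its vertices can be ordered so that every nonempty initial segment $T$ satisfies $\mathrm w_T(i)>0$ for all $i\in T$.*

The idea of building a stable equilibrium one component at a time comes from population genetics (see [7]).

**Lemma 1.** *For a nonempty set $S$, the following are equivalent:*

1. *$S$ is coherent;*
2. *$\mathrm W(T)>0$ for all nonempty $T\subseteq S$, and $\mathrm w_S(i)>0$ for all $i\in S$;*
3. *$f$ is strictly concave on $\Delta_S$, and its maximizer there has support $S$.*

*In this case, the maximizer is $\mathbf x^S$.*

**Proof.** Fix $h\in T$. Subtracting row and column $h$ of $B_T$ from the other rows and columns indexed by $T$ gives

$$\mathrm W(T)=\det\big(-(\mathbf e_i-\mathbf e_h)^\top A(\mathbf e_j-\mathbf e_h)\big)_{i,j\in T\setminus\{h\}}.$$

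By Sylvester's criterion, $f$ is strictly concave on $\Delta_S$ if and only if $\mathrm W$ is positive on the initial segments of any one ordering of $S$. In that case $\mathrm W$ is positive on all nonempty subsets, and $\mathbf x^S$ maximizes $f$ on the affine hull of $\Delta_S$. Thus 1 implies 2, and 2 is equivalent to 3.

Assume 3, with $|S|>1$. On the affine hull, $f(\mathbf y)=f(\mathbf x^S)-\|\mathbf y-\mathbf x^S\|_A^2$, where $\|\mathbf d\|_A^2=-\mathbf d^\top A\mathbf d$ defines a Euclidean norm. The largest ball in $\Delta_S$ centered at $\mathbf x^S$ touches some facet $\Delta_{S\setminus\{i\}}$, and the point of contact maximizes $f$ on that facet. This point lies on no other facet, since a ball has only one supporting hyperplane at each boundary point. So $S\setminus\{i\}$ satisfies 3 and is coherent by induction. Placing $i$ last proves 1. □

For nonempty $T\subseteq V$, a *tie* of $T$ is a vertex $j\notin T$ with $\mathrm w_{T\cup\{j\}}(j)=0$. The *closure* $\overline T$ consists of $T$ and all its ties in $V$.

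**Definition 2.** *A set $R\subseteq U$ is* weakly dominant in $U$ *if it is coherent and $\mathrm w_{R\cup\{j\}}(j)\le0$ for all $j\in U\setminus R$. A set $S$ is* firm *if it is weakly dominant in $V$ and no other set is weakly dominant in $\overline S$.*

In an unweighted graph, the coherent sets are the cliques, and the sets weakly dominant in $V$ are the maximal cliques. A tie of a clique is an outside vertex adjacent to all its members but one. Exchanging these two vertices gives a competing clique of the same size. With general weights, a tie need not produce a competitor, and Definition 2 is designed for this situation.

Nonstrict solutions will be described by families of sets.

**Definition 3.** *A set $T$ is* stationary *if $T^\circ=\{i\in T:\mathrm w_T(i)\ne0\}$ is nonempty and, for some $\epsilon\in\{1,-1\}$, we have $\epsilon\,\mathrm w_T(i)\ge0$ for all $i\in T$ and $\epsilon\,\mathrm w_{T\cup\{j\}}(j)\le0$ for all $j\notin T$. For a nonempty family $\mathcal F$ of stationary sets, put*

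$$P=\bigcup_{T\in\mathcal F}T^\circ,\qquad U=\bigcap_{T\in\mathcal F}\overline T.$$

*The family is* admissible *if $P\subseteq U$, and $P\subseteq\overline R$ for every set $R$ weakly dominant in $U$.*

All three definitions depend only on whether each vertex weight is positive, zero, or negative.

## 3 From Firm Sets to Local Optima

A point $\mathbf x\in\Delta$ is a Karush-Kuhn-Tucker (KKT) point of (1) if $(A\mathbf x)_i\le f(\mathbf x)$ for all $i$. Every local solution is a KKT point. For a KKT point, the set

$$\tau(\mathbf x)=\{i:(A\mathbf x)_i=f(\mathbf x)\}$$

contains $\sigma(\mathbf x)$. By (3), a set $T$ is stationary exactly when $\mathrm W(T)\ne0$ and $\mathbf x^T$ is a KKT point. In that case $\sigma(\mathbf x^T)=T^\circ$ and $\tau(\mathbf x^T)=\overline T$.

The next three lemmas adapt familiar tools: the second-order optimality criterion [6], the existence of a global solution on a strictly concave face [17], and the description of extreme strategies by nonsingular submatrices [18]. We prove the forms that we need.

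**Lemma 2.** *Let $\mathbf x$ be a KKT point and $U=\tau(\mathbf x)$. Then $\mathbf x$ is a local solution of (1) if and only if it maximizes $f$ on $\Delta_U$. It is a strict local solution if and only if it is the only such maximizer.*

**Proof.** Let $\lambda=f(\mathbf x)$. For $\mathbf y\in\Delta_U$ we have $\mathbf y^\top A\mathbf x=\lambda$, and hence

$$f(\mathbf x+t(\mathbf y-\mathbf x))=\lambda+t^2(f(\mathbf y)-\lambda).$$

This proves necessity in both statements.

Now suppose that $\mathbf x$ maximizes $f$ on $\Delta_U$. Write a nearby point $\mathbf z\in\Delta\setminus\Delta_U$ as $(1-t)\mathbf y+t\mathbf v$, with $\mathbf y\in\Delta_U$, $\mathbf v\in\Delta_{V\setminus U}$, and $t>0$. As $\mathbf z\to\mathbf x$, we have $t\to0$ and $\mathbf y\to\mathbf x$. So there is a constant $\delta>0$ such that $\mathbf v^\top A\mathbf y\le\lambda-\delta$ for all such $\mathbf z$ close to $\mathbf x$. Therefore

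$$f(\mathbf z)-\lambda\le-2\delta t(1-t)+O(t^2)<0,$$

which proves sufficiency in both statements. □

**Lemma 3.** *Every maximizer of $f$ on a face $\Delta_U$ is a convex combination of maximizers of the form $\mathbf x^R$, with $R$ weakly dominant in $U$.*

**Proof.** Let $\mathbf y$ be a maximizer with support $R$. If $f$ is strictly concave on $\Delta_R$, then $R$ is coherent and $\mathbf y=\mathbf x^R$ by Lemma 1. The KKT conditions on $\Delta_U$ and (3) then show that $R$ is weakly dominant in $U$.

Otherwise, some $\mathbf d\neq\mathbf 0$ supported in $R$ has $\mathbf e^\top\mathbf d=0$ and $\mathbf d^\top A\mathbf d\ge0$. Since $\mathbf d^\top A\mathbf y=0$, maximality forces $f$ to be constant on the line $\mathbf y+\mathbb R\mathbf d$. This line meets $\Delta_R$ in a segment whose endpoints are maximizers with smaller supports. Induction on $|R|$ completes the proof. □

**Lemma 4.** *Every KKT point $\mathbf x$ is a convex combination of vectors $\mathbf x^T$, with $T$ stationary and $\tau(\mathbf x)\subseteq\overline T$.*

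**Proof.** Let $\lambda=f(\mathbf x)$. Let $K$ be the polytope of all $\mathbf y\in\Delta_{\sigma(\mathbf x)}$ with $A\mathbf y\le\lambda\mathbf e$ and equality on $\tau(\mathbf x)$. It contains $\mathbf x$. Each $\mathbf y\in K$ is a KKT point with $f(\mathbf y)=\lambda$ and $\tau(\mathbf y)\supseteq\tau(\mathbf x)$. So it is enough to show that every vertex $\mathbf y$ of $K$ has the form $\mathbf x^T$.

Consider the border column of $B_{\tau(\mathbf y)}$ and its columns indexed by $\sigma(\mathbf y)$. A linear relation among them is a pair $(\mu,\mathbf d)$, with $\mathbf d$ supported in $\sigma(\mathbf y)$, such that

$$\mathbf e^\top\mathbf d=0,\qquad \mu+(A\mathbf d)_i=0\quad(i\in\tau(\mathbf y)).$$

Averaging with weights $y_i$ gives $\mu=-\mathbf d^\top A\mathbf y=0$. Then $\mathbf y\pm t\mathbf d\in K$ for small $t$, so $\mathbf d=\mathbf 0$. The columns are therefore independent.

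Extend them to a column basis, indexed by the border and a set $T$ with $\sigma(\mathbf y)\subseteq T\subseteq\tau(\mathbf y)$. In a symmetric matrix, the principal submatrix on a column basis is nonsingular. Hence $\mathrm W(T)\ne0$. Since $(A\mathbf y)_i$ is constant on $T$, we get $\mathbf y=\mathbf x^T$. □

The following identity replaces a comparison of objective values by a condition on signs.

**Proposition 1.** *Let $\mathbf x$ be a KKT point, and let $R$ be weakly dominant in $\tau(\mathbf x)$. Then*

$$f(\mathbf x^R)-f(\mathbf x)=-\frac1{\mathrm W(R)}\sum_{j\in\sigma(\mathbf x)\setminus R}x_j\,\mathrm w_{R\cup\{j\}}(j)\ \ge 0,\tag{4}$$

*with equality if and only if $\sigma(\mathbf x)\subseteq\overline R$.*

**Proof.** Since $R\subseteq\tau(\mathbf x)$ and $A$ is symmetric, $f(\mathbf x)=\mathbf x^\top A\mathbf x^R$. So the left side equals $\sum_jx_j[f(\mathbf x^R)-(A\mathbf x^R)_j]$. The terms with $j\in R$ vanish, and (3) evaluates the others. Each is nonnegative by weak dominance, and for $x_j>0$ it vanishes exactly when $j$ is a tie of $R$. □

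We can now prove the two main results of this section.

**Theorem 1.** *In every edge-weighted undirected graph, the map $S\mapsto\mathbf x^S$ is a bijection from the firm sets onto the strict local solutions of (1). The dominant sets are exactly the firm sets without ties.*

**Proof.** If $S$ is firm, then $\mathbf x^S$ is a KKT point with support $S$ and $\tau(\mathbf x^S)=\overline S$. By Lemma 3 it is the only maximizer on $\Delta_{\overline S}$, so it is a strict local solution by Lemma 2.

Conversely, let $\mathbf x$ be a strict local solution and $U=\tau(\mathbf x)$. It is the only maximizer on $\Delta_U$, so Lemma 3 gives $\mathbf x=\mathbf x^S$ with $S$ coherent. By (3), $S$ is weakly dominant in $V$ and $\overline S=U$. If $R$ is weakly dominant in $U$, then $f(\mathbf x^R)\ge f(\mathbf x)$ by (4). Hence $\mathbf x^R=\mathbf x$ and $R=S$, so $S$ is firm.

A firm set without ties is dominant by Lemma 1. If $S$ is dominant, it is weakly dominant in $V$ and $\overline S=S$. Any $R$ weakly dominant in $S$ has $f(\mathbf x^R)\ge f(\mathbf x^S)$ by (4), and so $R=S$ by Lemma 1. □

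**Theorem 2.** *The local solutions of (1) are exactly the vectors*

$$\mathbf x=\sum_{T\in\mathcal F}c_T\,\mathbf x^T,\qquad c_T>0,\quad\sum_{T\in\mathcal F}c_T=1,\tag{5}$$

*with $\mathcal F$ admissible. Consequently, if all corresponding vertex weights of two graphs on $V$ have the same signs, then their programs have the same supports of local solutions and the same supports of strict local solutions.*

**Proof.** Let $\mathcal F$ be any nonempty family of stationary sets with $P\subseteq U$, in the notation of Definition 3. For $T,T'\in\mathcal F$, the support of each of $\mathbf x^T,\mathbf x^{T'}$ lies in both $\overline T$ and $\overline{T'}$. Therefore

$$f(\mathbf x^T)=(\mathbf x^{T'})^\top A\mathbf x^T=f(\mathbf x^{T'}).$$

Call this common value $\lambda$. The vector (5) satisfies $(A\mathbf x)_i\le\lambda$, with equality exactly on $U$. It is thus a KKT point with $\sigma(\mathbf x)=P$ and $\tau(\mathbf x)=U$. By Lemma 4, every KKT point arises in this way.

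By Lemmas 2 and 3, $\mathbf x$ is a local solution if and only if $f(\mathbf x^R)\le f(\mathbf x)$ for every $R$ weakly dominant in $U$. By Proposition 1, this means that $P\subseteq\overline R$ for every such $R$. The last assertion follows from this and Theorem 1, since admissibility, firmness, and the set $P$ depend only on signs. □

Theorem 1 contains [14, Theorem 1] as the case without ties. The necessity of firmness is an instance of the Bishop-Cannings exclusion principle for evolutionarily stable strategies [3]. Theorem 1 shows that, for symmetric similarities, excluding weakly dominant competitors is also sufficient. Theorem 2 also covers local solutions whose support $S$ has $\mathrm W(S)=0$, for which $\mathbf x^S$ is undefined.

## 4 From Quantized Similarities to Ties

We now ask when firm sets and dominant sets coincide. Multiplying $A$ by a positive constant affects neither notion, so equally spaced positive similarity levels can be normalized to lie in

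$$\Lambda_\theta=\{\theta,\theta+1,\theta+2,\ldots\},\qquad\theta>0.$$

Missing edges are allowed unless the graph is said to be complete. Recall that an *algebraic integer* is a root of a monic polynomial with integer coefficients. The only rational ones are the ordinary integers.

**Proposition 2.** *Suppose that the edge weights lie in a subring of $\mathbb R$ and are all congruent, modulo a proper ideal of it, to the same $c\in\{1,-1\}$. Then every firm set is dominant. If $G$ is also complete, every local solution of (1) is strict.*

**Proof.** Let $T$ be a clique with $|T|>1$. In the expansion (2) of $\mathrm w_T(i)$, the coefficient $a_{ij}-a_{hj}$ is congruent to $c$ for $j=h$, and to zero otherwise. By induction $\mathrm w_T(i)\equiv c^{|T|-1}$, so $\mathrm w_T(i)\ne0$.

Suppose that a firm set $S$ has a tie $j$. Let $\mathbf d\ne\mathbf 0$ be supported in $S\cup\{j\}$, with $\mathbf e^\top\mathbf d=0$. Then $\mathbf d^\top A\mathbf x^S=0$, and one of $\pm\mathbf d$ is a feasible direction at $\mathbf x^S$. Strict local optimality gives $\mathbf d^\top A\mathbf d<0$. Taking $\mathbf d=\mathbf e_i-\mathbf e_l$ shows that $S\cup\{j\}$ is a clique. This contradicts $\mathrm w_{S\cup\{j\}}(j)=0$.

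If $G$ is complete, no set has a tie. Let $\mathbf x$ be a local solution. By Lemmas 2 and 3, some $R\subseteq\sigma(\mathbf x)$ is weakly dominant in $\tau(\mathbf x)$ and has $f(\mathbf x^R)=f(\mathbf x)$. Proposition 1 gives $\sigma(\mathbf x)\subseteq\overline R=R$. The KKT conditions now show that $\mathbf x=\mathbf x^R$ and that $R$ is dominant. Hence $\mathbf x$ is strict. □

For the converse we construct graphs with many ties. Our tool is the copositivity criterion of [4], [6], in coordinates suited to the constructions.

**Lemma 5.** *Let $V$ be the disjoint union of nonempty sets $S$ and $J$. Let $A=\gamma\mathbf e\mathbf e^\top-Q$, where $Q$ is symmetric with constant diagonal $\gamma$. Suppose that $Q_S$ is positive definite, and that some vector $\mathbf z$ with positive entries satisfies $Q_S\mathbf z=\mathbf e$ and $Q_{JS}\mathbf z=\mathbf e$. Put*

$$M=Q_J-Q_{JS}Q_S^{-1}Q_{SJ}.$$

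*Then $S$ is weakly dominant in $V$, and every vertex of $J$ is a tie of $S$. The set $S$ is firm if and only if $\mathbf y^\top M\mathbf y>0$ for all nonzero $\mathbf y\ge\mathbf 0$. If $\mathbf y^\top M\mathbf y\ge0$ for all $\mathbf y\ge\mathbf 0$, then $\mathbf x^S$ is a global solution.*

**Proof.** Extend $\mathbf z$ by zeros and normalize it to $\mathbf x\in\Delta$. Then $A\mathbf x$ is constant, so $f(\mathbf x+\mathbf d)=f(\mathbf x)-\mathbf d^\top Q\mathbf d$ whenever $\mathbf e^\top\mathbf d=0$. Lemma 1 and (3) give the first assertion, with $\mathbf x=\mathbf x^S$.

The feasible directions at $\mathbf x$ are the vectors $\mathbf d=(\mathbf u,\mathbf y)$ of sum zero whose $J$-part $\mathbf y$ is nonnegative. We have

$$\mathbf d^\top Q\mathbf d=\mathbf y^\top M\mathbf y+(\mathbf u-\mathbf u_0)^\top Q_S(\mathbf u-\mathbf u_0),\qquad\mathbf u_0=-Q_S^{-1}Q_{SJ}\mathbf y.$$

The direction $(\mathbf u_0,\mathbf y)$ is feasible for every $\mathbf y\ge\mathbf 0$, because $\mathbf e^\top\mathbf u_0=-\mathbf z^\top Q_{SJ}\mathbf y=-\mathbf e^\top\mathbf y$. The remaining assertions follow from these formulas and Theorem 1. □

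The next lemma turns a monic equation for $\theta$ into the equation of a tie.

**Lemma 6.** *Let $\theta>0$ be an algebraic integer of degree $m$. Let $N$ be the Laplacian matrix of the path $1,\ldots,m$, plus $\mathbf e_1\mathbf e_1^\top$. Then $\mathbf v=(\theta I+N)^{-1}\mathbf e$ has positive entries, and $\mathbf q^\top\mathbf v=1$ for some $\mathbf q\in\mathbb Z^m$.*

**Proof.** The matrix $N$ is positive semidefinite, so $\mathbf v$ exists. If a smallest entry $v_i$ were nonpositive, then $((\theta I+N)\mathbf v)_i$ would be nonpositive too, whereas it equals one.

Since $N\mathbf e=\mathbf e_1$ and $N$ is tridiagonal, the vector $N^r\mathbf e$, for $1\le r<m$, has entry $\pm1$ in position $r$ and zeros after it. The vector $\mathbf e$ has entry 1 in position $m$. Hence $\mathbf e,N\mathbf e,\ldots,N^{m-1}\mathbf e$ is a basis of $\mathbb Z^m$.

Let $\chi(t)=\det(tI+N)$, and write

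$$\mathbf u(t)=\operatorname{adj}(tI+N)\,\mathbf e=\sum_{r=0}^{m-1}t^{m-1-r}\mathbf u_r.$$

Comparing coefficients in $(tI+N)\mathbf u(t)=\chi(t)\mathbf e$ gives $\mathbf u_0=\mathbf e$ and $\mathbf u_r+N\mathbf u_{r-1}\in\mathbb Z\mathbf e$. So the $\mathbf u_r$ also form a basis of $\mathbb Z^m$. It follows that every integer polynomial of degree less than $m$ equals $\mathbf q^\top\mathbf u(t)$ for some $\mathbf q\in\mathbb Z^m$.

Apply this to $\chi-g$, where $g$ is the minimal polynomial of $\theta$. The difference has degree less than $m$, since both polynomials are monic. Evaluating at $\theta$ and dividing by $\chi(\theta)>0$ gives $\mathbf q^\top\mathbf v=1$. □

In the complexity statements below, $\theta$ is fixed and the weight $\theta+s$ is specified by the integer $s$.

**Theorem 3.** *Let $\theta>0$.*

1. *If $\theta$ is not an algebraic integer, then in every graph with edge weights in $\Lambda_\theta$, the strict local solutions of (1) are exactly the vectors $\mathbf x^S$ with $S$ dominant. If the graph is complete, there are no other local solutions.*
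2. *If $\theta$ is an algebraic integer, then some complete graph with edge weights in $\Lambda_\theta$ has a strict local solution whose support is not dominant. Deciding whether a given set is firm in a complete graph with such weights is coNP-complete.*

**Proof.** For part 1, divide all weights by $\theta$. They then lie in the ring $\mathbb Z[1/\theta]$ and are congruent to 1 modulo the ideal generated by $1/\theta$. This ideal is proper: a relation $1=\sum_{r=1}^kb_r\theta^{-r}$ with integers $b_r$ would make $\theta$ an algebraic integer. Apply Proposition 2 and Theorem 1.

For part 2, we first check membership in coNP. Vertex weights are determinants over $\mathbb Z[\theta]$, and their signs can be computed in polynomial time in this fixed real number field. By the proof of Lemma 1, coherence can be tested by computing $\mathrm w_S$ and the values of $\mathrm W$ along a single ordering. So weak dominance is decidable in polynomial time. If $S$ is weakly dominant in $V$ but not firm, a second weakly dominant set in $\overline S$ certifies this.

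For hardness, take a graph $\Gamma$ with vertex set $J$, adjacency matrix $H$, and independence number $\alpha$, together with an integer $\rho\ge2$. We construct a set that is firm exactly when $\alpha<\rho$. Take $N,\mathbf v,\mathbf q$ from Lemma 6. Let $\beta$ be the least integer with

$$\beta>\max\big\{1,\ \max_iq_i,\ \rho(\theta+\|\mathbf q\|^2/\theta)\big\}.$$

Put $L=\beta(2\rho-3)$. Let $C$ be the diagonal matrix with entries $L-N_{ii}$, which are nonnegative since $N_{ii}\le2$. On a new set $S$ of $2m$ vertices, define

$$Q_S=\begin{pmatrix}\theta I+N+C&-C\\-C&\theta I+N+C\end{pmatrix}.$$

Let every row of $Q_{JS}=Q_{SJ}^\top$ be $(\mathbf q^\top,\mathbf 0^\top)$, and let

$$Q_J=\theta I+\beta\big[(2\rho-1)(I+H)-2\mathbf e\mathbf e^\top\big].$$

The bracketed matrix is the usual one in reductions based on the Motzkin-Straus theorem (see, e.g., [1]).

The matrix $Q$ has constant diagonal $\gamma=\theta+L$, and its other entries are integers at most $L$. So $A=\gamma\mathbf e\mathbf e^\top-Q$ defines a complete graph with weights in $\Lambda_\theta$, computable in polynomial time.

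The block $Q_S$ acts as $\theta I+N$ on vectors $(\mathbf u,\mathbf u)$ and as $\theta I+N+2C$ on vectors $(\mathbf u,-\mathbf u)$. Its eigenvalues are therefore at least $\theta$. Lemma 5 applies with $\mathbf z=(\mathbf v,\mathbf v)$, and

$$M=Q_J-\kappa\,\mathbf e\mathbf e^\top\qquad\text{for some }0\le\kappa\le\|\mathbf q\|^2/\theta.$$

For $\mathbf y$ in the simplex on $J$,

$$\mathbf y^\top M\mathbf y=\big(\theta\|\mathbf y\|^2-\kappa\big)+\beta\big[(2\rho-1)\,\mathbf y^\top(I+H)\mathbf y-2\big].$$

The first term has absolute value less than $\beta/\rho$. By the Motzkin-Straus theorem [11], the minimum of $\mathbf y^\top(I+H)\mathbf y$ on the simplex is $1/\alpha$. So the minimum of the bracket is $(2\rho-1)/\alpha-2$. This exceeds $1/\rho$ when $\alpha<\rho$, and is at most $-1/\rho$ when $\alpha\ge\rho$.

Hence $S$ is firm exactly when $\alpha<\rho$, which proves coNP-hardness. Since $S$ always has ties, any instance with $\alpha<\rho$ gives a firm set that is not dominant. □

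This reduction uses weights that grow with the input. For integer $\theta$, a different construction needs only two weights. That number is the least possible, since a single positive weight is covered by Proposition 2.

**Theorem 4.** *For every fixed positive integer $\theta$, deciding whether a given set $S$ is firm is coNP-complete on complete graphs with edge weights in $\{\theta,\theta+1\}$. The problem remains coNP-hard when $\mathbf x^S$ is known to be a global solution of (1).*

**Proof.** Membership was shown above. Put $k=\theta+1\ge2$, and take a 3-CNF formula with $p\ge2$ clauses, indexed modulo $p$. We define sets $S$ and $J$, and incidences between them colored by $1,\ldots,k$.

For each occurrence of a literal, put a copy of the grid $\{1,\ldots,k\}^k$ into $J$. Call the line $\{(c,1,\ldots,1):1\le c\le k\}$ of each copy *special*. Every other axis-parallel line becomes a vertex of $S$. It is incident with its $k$ points, and each incidence is colored by the coordinate that varies along the line.

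Add further vertices $s_1,\ldots,s_p$ to $S$. In a copy belonging to clause $r$, make $(1,\ldots,1)$ incident with $s_{r+1}$ in color 1. For $c\ge2$, make $(c,1,\ldots,1)$ incident with $s_r$ in color $c$.

Each point of $J$ is now incident with exactly $k$ vertices of $S$, and two distinct points share at most one of them. Say that two points *conflict* if they are the points $(k,\ldots,k)$ of two copies with complementary literals. Conflicting points share no vertex of $S$.

Let $H$ be the adjacency matrix of the graph on $S\cup J$ that joins

- each point to the vertices of $S$ incident with it;
- any two points incident with a common vertex of $S$ in the same color;
- any two conflicting points.

Put $Q=kI+H$ and $A=k\mathbf e\mathbf e^\top-Q$. All off-diagonal entries of $A$ are $k-1$ or $k$, as required. Since $Q_S=kI$, Lemma 5 applies with $\mathbf z=\mathbf e/k$, and

$$kM=k^2I+kH_J-H_{JS}H_{SJ}.$$

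The diagonal entries of $kM$ are $k(k-1)$. For two points sharing a vertex of $S$, the entry is $k-1$ if their colors there agree, and $-1$ if not. For conflicting points it is $k$. All other entries vanish. Let $Y_{ic}$ be the sum of $y_j$ over the points $j$ incident with $i\in S$ in color $c$. Comparing coefficients gives

$$k\,\mathbf y^\top M\mathbf y=\sum_{i\in S}\sum_{c<c'}(Y_{ic}-Y_{ic'})^2+2k\sum_{\{j,l\}\text{ conflicting}}y_jy_l.\tag{6}$$

This is nonnegative for $\mathbf y\ge\mathbf 0$, so $\mathbf x^S$ is a global solution.

It remains to find the nonnegative zeros of (6). The squares belonging to grid lines vanish exactly when $\mathbf y$ is constant on every nonspecial line. These lines connect each grid: those in directions $2,\ldots,k$ connect each slice with fixed first coordinate, and the line $\{(c,k,\ldots,k)\}$ joins the slices. So $\mathbf y$ takes a single value $y_g$ on each copy $g$.

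The squares belonging to $s_1,\ldots,s_p$ then vanish exactly when the sum of the $y_g$ over a clause is the same for all clauses. The last sum in (6) vanishes exactly when no two complementary occurrences both have $y_g>0$.

Thus a nonzero $\mathbf y\ge\mathbf 0$ at which (6) vanishes selects at least one literal in every clause, with no complementary pair, and the formula is satisfiable. Conversely, given a satisfying assignment, choose one true occurrence in each clause. Setting $y_g=1$ on these copies and $y_g=0$ on the others makes (6) vanish. By Lemma 5, $S$ is firm if and only if the formula is unsatisfiable. □

The construction also shows, with no complexity assumption, that ties cannot be examined a bounded number at a time. For a satisfiable formula, $S$ is not firm. Nevertheless, it is firm in every subgraph induced by $S$ and fewer than $p$ ties, because a nonzero $\mathbf y\ge\mathbf 0$ at which (6) vanishes uses a point from each clause.

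Proposition 2 has a consequence for diagonal regularization, which was used for cliques in [5] and for hierarchical clustering in [13]. Let $A$ be an integer matrix. On $\Delta$, the form $\mathbf x^\top(A+\eta I)\mathbf x$ differs by a constant from the form with zero diagonal and off-diagonal entries $a_{ij}-\eta$. If $\eta$ is not an algebraic integer, we may divide these entries by $|\eta|$ and argue as in part 1 of Theorem 3. All local solutions of the regularized program are then strict and free of ties. For 0/1 matrices and $\eta=1/2$, this is due to Bomze [5].

Similarly, given nonnegative similarities and $\varepsilon>0$, round every off-diagonal entry, including the zeros, to a nearest positive odd multiple of $\varepsilon$. This changes $f$ by at most $\varepsilon$ on $\Delta$. By Theorem 3 with $\theta=1/2$, the local solutions of the rounded program correspond bijectively to its dominant sets.

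## 5 Examples

Consider first the triangle with $a_{12}=2$ and $a_{13}=a_{23}=1$. On $\Delta$,

$$f(\mathbf x)=1-(x_1-x_2)^2-x_3^2,$$

so $(1/2,1/2,0)$ is the only local solution. The weights $\mathrm w_{\{1,2,3\}}(i)$ are $2,2,0$. The set $\{1,2\}$ is firm with the tie 3, and no set is dominant. Adding $1/2$ to each edge weight removes the tie, as Theorem 3 predicts. The whole triangle then becomes dominant, with vector $(3/7,3/7,1/7)$.

Next, add to the original triangle a fourth vertex with $a_{14}=a_{24}=1$ and $a_{34}=c>0$. Both 3 and 4 are ties of $S=\{1,2\}$, and

$$f(\mathbf x)=1-(x_1-x_2)^2-(x_3+x_4)^2+2c\,x_3x_4.$$

For $R=\{3,4\}$ and $j\in S$, we have $\mathrm w_{R\cup\{j\}}(j)=c(2-c)$. Its three possible signs give the three possible outcomes. For $c<2$, the set $R$ is not weakly dominant, and $\mathbf x^S$ is a strict local solution. For $c=2$, it is weakly dominant with $S\subseteq\overline R$, and the segment from $\mathbf x^S$ to $\mathbf x^R$ consists of nonstrict solutions. For $c>2$, it is weakly dominant with $S\not\subseteq\overline R$, and $\mathbf x^S$ is not a local solution.

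## 6 Conclusions

For symmetric similarities, the signs of the Pavan-Pelillo vertex weights determine the supports of all strict and nonstrict local solutions, with no nondegeneracy assumption. For edge weights in $\{\theta,\theta+1,\ldots\}$ with $\theta>0$, the original definition of a dominant set always captures the strict solutions precisely when $\theta$ is not an algebraic integer. In the remaining cases, recognizing their supports is coNP-complete. We have not classified arbitrary finite sets of edge weights in this way, and our results do not address asymmetric or higher-order similarities.
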